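# A Tight Finite-sample Analysis of Q-Function Learning with Deep Neural Networks and General Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for neural Q-learning and minimax Q-learning rely on a regularity condition that, for expressive networks, excludes discount factors near one. We determine the sample complexity of the underlying problem without this condition. The data are one mixing trajectory of a discounted MDP or zero-sum Markov game, every action has probability at least $1/K$, and $Q^*$ belongs to a class $\mathcal F$. Up to logarithms, squared error $\epsilon$ is attained with

$$\frac1\epsilon\,\max_{j\ge 0:\ \gamma^{-j}\sqrt\epsilon\le1}\ (K\gamma^2)^j\,\Big(1+\mathrm{fat}_{\mathcal F}(\gamma^{-j}\sqrt\epsilon)\Big)$$

samples, where $\mathrm{fat}$ is the fat-shattering dimension. This many samples are necessary for every convex class whose dimension grows at least polynomially. Neither Bellman completeness nor concentrability is assumed. For linearized deep networks we obtain the tight worst-case dependence on the accuracy and on the rank and smallest non-zero eigenvalue of the feature covariance, with phase transitions at $K\gamma^2=1$ and $K\gamma^4=1$.

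## 1. Introduction

Q-learning estimates the optimal action-value function $Q^*$ from data generated by another policy, and minimax Q-learning does the same in zero-sum games. On large state spaces both use neural networks, so one wants to know how many transitions a network needs.

For wide networks, Xu & Gu (2020) and Cai et al. (2023) proved an $\tilde{\mathcal O}(\epsilon^{-2})$ bound. Ke, Wen & Zhang (2024) obtained $\tilde{\mathcal O}(\lambda_0^{-2}\epsilon^{-1})$, also for games, where $\lambda_0$ is the smallest non-zero eigenvalue of the tangent feature covariance $\Sigma_\pi$. For control, these analyses assume a condition going back to Melo et al. (2008). In Ke et al. it reads $(1-\nu)^2\Sigma_\pi\succeq\gamma^2\Sigma_\pi^*$, where $\Sigma_\pi^*$ is the covariance at greedily selected actions.

This condition is severe, as Chen et al. (2022) observed for linear features. Suppose that the tangent features of a finite MDP are linearly independent and $\pi$ is uniform. Testing the inequality on the indicator of one selected state-action pair gives $\gamma^2|\mathcal A|<1$. With four actions, $\gamma$ must be below $1/2$.

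Other approaches use different assumptions. Fitted Q-iteration needs Bellman completeness and concentrability (Munos & Szepesvári, 2008; Fan et al., 2020). The tournament of Xie & Jiang (2021) needs no completeness, but requires bounded transition densities. Under ordinary concentrability, realizability is insufficient for general offline data (Foster et al., 2022). Recent methods restore contraction by reweighting (van der Laan & Kallus, 2025) or through nonexpansive architectures (Wang, 2026).

Without state coverage, importance sampling multiplies the complexity of a policy class by a factor exponential in the horizon (Kearns et al., 1999). For the scalar value of one fixed policy, Hu & Wager (2023) and Mehrabi & Wager (2024) found minimax rates slower than $T^{-1/2}$. To our knowledge, the following question has remained open.

> *How many samples from one exploratory trajectory are necessary and sufficient to learn $Q^*$ in a given function class, at a given discount factor?*

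Put $p_*=\log K/\log(1/\gamma)$. Our contributions are as follows.

- We prove the upper bound in the abstract for every bounded class, including networks outside the linearized regime. It also controls the duality gap of the greedy policies (Theorem 3.5).
- We prove a lower bound for each individual convex class, which matches under a mild growth condition (Theorem 3.6, Corollary 3.7).
- We determine the sample complexity in the setting of Ke et al. with the regularity condition removed (Theorem 4.1). In fixed dimension, the optimal exponent of $\epsilon$ is attainable in polynomial time (Theorem 4.2).

| | Class | Conditions | Sample complexity |
|---|---|---|---|
| Xu & Gu; Cai et al. | wide network | regularity | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| Ke et al. | wide network | regularity, $\lambda_0>0$ | $\tilde{\mathcal O}(\lambda_0^{-2}\epsilon^{-1})$ |
| This paper | linearized network | $\pi\ge1/K$ | $\tilde\Theta(\epsilon^{-\max\{2,\,p_*/2\}})$ |
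| This paper | linearized network | $\pi\ge1/K$, $\lambda_0\ge\epsilon$ | $\tilde\Theta(\lambda_0^{-\max\{1,\,p_*/2-1\}}\epsilon^{-1})$ |
| This paper | convex, $\mathrm{fat}(\alpha)\asymp\alpha^{-q}$ | $\pi\ge1/K$ | $\tilde\Theta(\epsilon^{-\max\{1+q/2,\,p_*/2\}})$ |

*Table 1. Samples needed for squared error $\epsilon$ under mixing and realizability.*

The formula has a simple reading. An error $\gamma^{-j}\sqrt\epsilon$ made $j$ steps ahead causes an error $\sqrt\epsilon$ now, and the states concerned may be $K^j$ times rarer. The $j$-th term is the cost of regression at that coarse accuracy on that fraction of the data. To show that there is no further cost, we bound the tail of the error at each scale by its tail at the next larger scale.

Our estimator combines pairwise comparisons, as in Xie & Jiang, with tests between net points (Birgé, 2006) and empirical nets (Rakhlin et al., 2017). The lower bound applies Assouad's method to the classical combination lock.

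## 2. Preliminaries

Consider a zero-sum Markov game with a general state space $\mathcal S$, finite joint action set $\mathcal A=\mathcal A_1\times\mathcal A_2$ with $|\mathcal A_1|\ge2$, and discount $\gamma\in(0,1)$. Player 1 maximizes. An MDP is the case $|\mathcal A_2|=1$.

Let $V_f(s)$ be the value of the matrix game $f(s,\cdot)$, and write $V^*=V_{Q^*}$. Then

$$Q^*(s,a)=\mathbb E[r+\gamma V^*(s')\mid s,a],\qquad |V_f(s)-V_g(s)|\le\max_a|f(s,a)-g(s,a)|.$$

A known map $\phi:\mathcal S\times\mathcal A\to\mathcal X$ encodes inputs, and $f(s,a)$ means $f(\phi(s,a))$. We normalize so that $\mathcal F\subseteq[-1,1]^{\mathcal X}$ and the random rewards lie in $[-3,3]$. The usual measurability conventions for suprema apply.

Points $x_1,\dots,x_M$ are *$\alpha$-shattered* with witness $b\in\mathbb R^M$ if, for each $\sigma\in\{\pm1\}^M$, some $f\in\mathcal F$ satisfies $\sigma_i(f(x_i)-b_i)\ge\alpha$ for all $i$. The largest such $M$ is $\mathrm{fat}(\alpha)$. Let $\mathcal N(\alpha,M)$ be the largest $\ell_\infty$ covering number of $\mathcal F$ at radius $\alpha$ on $M$ points.

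Fix $R\le1$ such that $\|f-g\|_\infty\le2R$ on $\mathcal F$, and a base level $\beta\in(0,R]$. Let $J$ be the least integer with $\beta\gamma^{-J}\ge4R$, and set

$$\iota=\frac1{12J},\qquad \beta_j=\beta\Big(\frac{1-6\iota}{\gamma}\Big)^j,\qquad w_j=\iota\beta_j .$$

For $j\le J$ we have $\frac12\beta\gamma^{-j}\le\beta_j\le\beta\gamma^{-j}$. In particular, $\beta_J\ge2R$, and $\beta_j\le4$ for $j<J$. Given a sample size $n$ and a failure probability $\delta$, choose a non-increasing sequence

$$E_j\ge\log\big(4J\,\mathcal N(\iota\beta\gamma^{-j}/4,\,2n|\mathcal A|)/\delta\big).$$

For a transition $Z=(s,a,r,s')$, the TD error is $\Delta_f(Z)=f(s,a)-r-\gamma V_f(s')$.

**Algorithm 1 (Multiscale TD test).**

1. Keep every $\tau$-th transition. Call these $Z_1,\dots,Z_n$, with inputs $x_i=\phi(s_i,a_i)$.
2. For each $j<J$, use only $x_1,\dots,x_n$ to choose a smallest $w_j/2$-cover of $\mathcal F$ on these points. Let $f^j\in\mathbb R^n$ be an element nearest to $f$.
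3. For $f,g\in\mathcal F$, put $\chi_i^j(f,g)=\mathrm{sign}(f_i^j-g_i^j)\,\mathbf 1\{|f_i^j-g_i^j|>\beta_j-2w_j\}$.
4. Output any $f\in\mathcal F$ such that, for all $g\in\mathcal F$ and $j<J$,
$$\sum_{i=1}^n\Big(\chi_i^j(f,g)\,\Delta_f(Z_i)-w_j|\chi_i^j(f,g)|\Big)\le\frac{25E_j}{w_j}.\tag{1}$$
If there is none, output an arbitrary element of $\mathcal F$.

The algorithm does not use the action probabilities. It is not computationally efficient in general.

## 3. Sample Complexity for General Function Classes

### 3.1 Basic Settings and Assumptions

**Assumption 3.1.** The learning policy satisfies $\pi(a|s)\ge1/K$ for all $s,a$, where $K\ge|\mathcal A|$.

**Assumption 3.2.** The state chain starts from its invariant law $\mu$, and $\sup_s d_{TV}(\mathbb P(s_t\in\cdot\mid s_0=s),\mu)\le\kappa\rho^t$ for all $t$. Here $\kappa\ge1$ and $\rho\in[1/2,1)$.

**Assumption 3.3.** Some $f^*\in\mathcal F$ satisfies $f^*(s,\cdot)=Q^*(s,\cdot)$ for $\mu$-almost every $s$.

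Let $\|\cdot\|_p$ be the $L^p(\mu\times\pi)$ norm. For a stationary policy pair $\hat\pi$, define

$$\mathrm{Gap}(\hat\pi)=\mathbb E_\mu\Big[\sup_{\pi_1}V^{\pi_1,\hat\pi_2}-\inf_{\pi_2}V^{\hat\pi_1,\pi_2}\Big].$$

In an MDP this is the suboptimality of the policy. Let $\pi_f$ play an equilibrium of $f(s,\cdot)$ at each state.

Let $T_Q(\epsilon)$ be the least trajectory length at which some estimator achieves $\|\hat Q-Q^*\|_2^2\le\epsilon$, with probability at least $0.9$, on every instance satisfying the assumptions. Define $T_{\rm eq}(\epsilon)$ in the same way for the goal $\mathrm{Gap}(\hat\pi)^2\le\epsilon$.

Constants $c,C$ depend only on $(\gamma,K,\kappa,\rho)$. A tilde hides such constants and constant powers of logarithms of $1/\epsilon$, $1/\delta$ and the displayed bound.

### 3.2 A Tight Complexity of Learning $Q^*$

By Lemma C.1, a logarithmic spacing $\tau$ lets us treat the $Z_i$ as independent stationary transitions, at a cost of $\delta$ in probability. We do so throughout. Write $P$ and $P_n$ for population and empirical means. The key step relates neighboring scales.

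**Proposition 3.4.** *Let $f$ be the output of Algorithm 1, and let $S(y)=\mathbb E_{\mu\times\pi}(|f-Q^*|-y)_+$. With probability at least $1-3\delta$, for all $j<J$,*

$$S(\beta_j)\le(1+\iota)^4K\gamma\,S(\beta_{j+1})+\frac{CE_j}{nw_j}.\tag{2}$$

*Proof.* Decompose $\Delta_f=u-v-\xi$, where

$$u=(f-Q^*)(s,a),\qquad v=\gamma(V_f-V^*)(s'),\qquad \xi=r+\gamma V^*(s')-Q^*(s,a).$$

Condition on all pairs $(s_i,a_i)$. The covers are then fixed, and the $\xi_i$ are independent, centered and bounded by $5$. Fix $j$ and write $w=w_j$. For a fixed pattern $\chi\in\{-1,0,1\}^n$, Hoeffding's lemma gives

$$\mathbb E\exp\Big(\tfrac{2w}{25}\sum_i(\chi_i\xi_i-w|\chi_i|)\Big)\le1.$$

The sum therefore exceeds $25E_j/w$ with probability at most $e^{-2E_j}$. By a union bound over scales and pairs of net points, with probability at least $1-\delta$ this happens for no pattern used by the algorithm.

The patterns are closed under negation and $\Delta_{f^*}=-\xi$, so $f^*$ satisfies (1). Hence so does the output $f$. Taking $g=f^*$ in (1) and adding the noise bound yields

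$$P_n\big[\chi(u-v)-2w|\chi|\big]\le\frac{50E_j}{nw}.\tag{3}$$

At each sample point, the difference of the two net points is within $w$ of $u$. We claim that

$$\chi(u-v)-2w|\chi|\ \ge\ (|u|-\beta_j+w)_+-(|v|-\beta_j+5w)_+ .\tag{4}$$

If $\chi=0$, then $|u|\le\beta_j-w$, so the right side is non-positive. If $\chi\ne0$, then $\chi u=|u|\ge\beta_j-3w$. The left side is then at least $(|u|-\beta_j+3w)-(|v|-\beta_j+5w)$, and its first bracket is non-negative. This proves (4).

Apply Lemma C.3, with failure probability $\delta/J$, to the classes $\{|u|\}$ and $\{|v|\}$ indexed by $f\in\mathcal F$. A cover of $\mathcal F$ on $2n|\mathcal A|$ inputs gives a cover of either class on $2n$ transitions. Together with (3), (4) and $w\le4\iota$, we obtain

$$S(\beta_j)\le(1+\iota)^4P(|v|-\beta_j+6w)_++\frac{CE_j}{nw}.$$

Let $U(s)=\max_a|f-Q^*|(s,a)$. Assumption 3.1 gives

$$\mathbb E_\mu(U-y)_+\le KS(y).\tag{5}$$

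Since $|v|\le\gamma U(s')$, $s'\sim\mu$ and $\beta_j-6w=\gamma\beta_{j+1}$, inequality (2) follows. ∎

For $\epsilon\le R^2$, define

$$\mathfrak C(\epsilon)=\frac1\epsilon\max_{j\ge0:\ \gamma^{-j}\sqrt\epsilon\le R}(K\gamma^2)^j\big(1+\mathrm{fat}(\gamma^{-j}\sqrt\epsilon)\big).$$

The next three results are proved in Appendix A.

**Theorem 3.5.** *Suppose Assumptions 3.1–3.3 hold. Let $\epsilon\le R^2$ and $\epsilon'=c\epsilon/\log^4(e/\epsilon)$. With suitable parameters and a trajectory of length $\tilde{\mathcal O}(\mathfrak C(\epsilon'))$, Algorithm 1 returns $f\in\mathcal F$ such that, with probability at least $1-4\delta$,*

$$\|f-Q^*\|_2^2\le\epsilon\qquad\text{and}\qquad\mathrm{Gap}(\pi_f)^2\le\epsilon.$$

**Theorem 3.6.** *Let $\mathcal F$ be convex and $c_0=32\sqrt K$. For every $j\ge0$,*

$$T_Q(\epsilon)\ \ge\ \frac{(K\gamma^2)^j}{c_0^2\,\epsilon}\left\lfloor\frac{\mathrm{fat}(c_0\gamma^{-j}\sqrt\epsilon)}{2|\mathcal A|(j+1)}\right\rfloor .$$

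*If also $\mathcal F=-\mathcal F$, the same bound holds for $T_{\rm eq}(\epsilon)$.*

**Corollary 3.7.** *Let $\mathcal F$ be convex, and take $R=1$.*

1. *$T_Q(\epsilon)$ is finite for all $\epsilon>0$ if and only if $\mathrm{fat}(\alpha)$ is finite for all $\alpha>0$.*
2. *If $\mathrm{fat}(\alpha)\gtrsim\alpha^{-q}$ as $\alpha\to0$ for some $q>0$, then $\tilde\Omega(\mathfrak C(c_0^2\epsilon))\le T_Q(\epsilon)\le\tilde{\mathcal O}(\mathfrak C(\epsilon'))$.*
3. *If $\mathrm{fat}(\alpha)\asymp\alpha^{-q}$ with $q>0$, then $T_Q(\epsilon)=\tilde\Theta(\epsilon^{-\max\{1+q/2,\ p_*/2\}})$.*

*In 2 and 3, hidden factors also depend on the growth constants. For symmetric classes, all three statements hold for $T_{\rm eq}$.*

Thus the usual regression rate $\epsilon^{-1-q/2}$ is attainable exactly when $K\gamma^{2+q}\le1$. Beyond that threshold, the richness of the class no longer affects the exponent. Some growth condition is needed in part 2: for the class of constants, averaging the rewards already gives $\mathcal O(1/\epsilon)$.

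Theorem 3.5 does not need convexity. Clipped ReLU networks with $D$ weights and $L$ layers have $\mathrm{fat}=\mathcal O(DL\log D)$ at every scale (Bartlett et al., 2019). For them, $\tilde{\mathcal O}(DL\,\epsilon^{-\max\{1,p_*/2\}})$ samples suffice at any width.

The statements about estimating $Q^*$ also hold for the pure max-min operator used by Ke et al. The upper bound uses only nonexpansiveness, and all our hard instances have pure saddle points.

## 4. Sample Complexity for Linearized Deep Networks

Ke et al. work with the linearization of an $L$-layer network at its initialization. After rescaling, this class is

$$\mathcal F=\{Q_0+\langle\varphi,\theta\rangle:\ \|\theta\|\le1\},\qquad |Q_0|\le\tfrac12,\quad\|\varphi\|\le\tfrac14,\tag{6}$$

where $Q_0$ is the initial network and $\varphi$ is its parameter gradient.

Suppose that $\Sigma_\pi=\mathbb E_{\mu\times\pi}[\varphi\varphi^\top]$ has rank at most $d\ge1$ and no eigenvalue in $(0,\lambda_0)$. The values $d=\infty$ and $\lambda_0=0$ are allowed. In this section, the worst case is also taken over the known pair $(Q_0,\varphi)$ subject to these constraints. For one particular network, Theorem 3.6 supplies the lower bound. Proofs are in Appendix B.

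**Theorem 4.1.** *Let $\epsilon,\lambda_0\le c$, and put $\Lambda=1/\max\{\epsilon,\lambda_0\}$ and $\bar d=\min\{d,\Lambda\}$. Then $T_Q(\epsilon)$ and $T_{\rm eq}(\epsilon)$ are both $\tilde\Theta(\mathfrak M/\epsilon)$, where*

$$\mathfrak M=\begin{cases}\bar d, & K\gamma^2\le1,\\[2pt] \bar d^{\,2-p_*/2}\,\Lambda^{p_*/2-1}, & K\gamma^4\le1\le K\gamma^2,\\[2pt] \Lambda^{p_*/2-1}, & K\gamma^4\ge1.\end{cases}$$

This identifies which rates survive when the regularity condition is removed.

- For fixed $\lambda_0>0$, the rate $\tilde{\mathcal O}(\epsilon^{-1})$ is attainable at every discount factor.
- For fixed rank, it is attainable uniformly in $\lambda_0$ if and only if $K\gamma^2\le1$.
- The dimension-free rate $\tilde{\mathcal O}(\epsilon^{-2})$ is attainable if and only if $K\gamma^4\le1$.
- The rate $\tilde{\mathcal O}(\lambda_0^{-2}\epsilon^{-1})$ is attainable if and only if $K\gamma^6\le1$.

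The optimal exponent of $\epsilon$ does not require exhaustive search over $\mathcal F$.

**Theorem 4.2.** *Suppose Assumptions 3.1–3.3 hold for (6) with $\varphi\in\mathbb R^d$. Algorithm 2 in Appendix B uses $T=\tilde{\mathcal O}(d^{C}\epsilon^{-\max\{1,p_*/2\}})$ transitions and $T^C$ arithmetic operations. With probability at least $1-5\delta$, its output $\bar f$ satisfies $\|\bar f-Q^*\|_2^2\le\epsilon$ and $\mathrm{Gap}(\pi_{\bar f})^2\le\epsilon$.*

For fixed $d$, this matches Theorem 4.1 with $\lambda_0=0$. We do not claim an optimal power of $d$.

## 5. Conclusion

For convex classes of at least polynomial growth, the cost of learning $Q^*$ from an exploratory trajectory is determined by the fat-shattering dimension, weighted across scales by powers of $K\gamma^2$. The regularity condition of earlier neural analyses confines expressive networks to the regime where only the finest scale matters.

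Our results concern the learning problem and do not show that the ordinary semi-gradient iteration converges outside that regime. It remains open whether all the rates of Theorem 4.1 can be attained in polynomial time.

## A. Details of Section 3

### A.1 Proof of Theorem 3.5

We have $S(\beta_J)=0$ and $(1+\iota)^{4J}\le2$. Unrolling (2) from any $h<J$ gives

$$S(\beta_h)\le\frac{CJ\gamma^h}{n\beta}\sum_{j=h}^{J-1}(K\gamma^2)^{j-h}E_j .$$

Let $\Gamma=\max_{j<J}(K\gamma^2)^jE_j$. Each summand is at most $(K\gamma^2)^{-h}\Gamma$. It is also at most $\Gamma$, because $E_j\le E_{j-h}$. Hence $n\ge CJ^2\Gamma/\beta^2$ implies

$$\beta_hS(\beta_h)\le\beta^2\qquad\text{and}\qquad(K\gamma)^hS(\beta_h)\le\beta\qquad(h<J).\tag{7}$$

*Estimation error.* If $|u|>2\beta$, take the largest $h\le J$ with $|u|>2\beta_h$. Then $h<J$, $|u|\le2\beta_h/\gamma$ and $|u|\le2(|u|-\beta_h)$. Therefore

$$u^2\le4\beta^2+\frac4\gamma\sum_{h<J}\beta_h(|u|-\beta_h)_+ .$$

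By (7), $\|f-Q^*\|_2^2\le CJ\beta^2$.

*Duality gap.* Let player 1 follow $\pi_f$ against any opponent, starting from $\mu$. Her strategy guarantees $V_f(s)$ in the matrix $f(s,\cdot)$, so $\mathbb E[V^*(s_h)-Q^*(s_h,a_h)]\le2\mathbb EU(s_h)$. Telescoping the Bellman equation shows that her loss relative to $\mathbb E_\mu V^*$ is at most

$$2\sum_{h\ge0}\gamma^h\,\mathbb EU(s_h).\tag{8}$$

By Assumption 3.1, invariance of $\mu$ and induction, the law of $s_h$ is at most $K^h\mu$. For $h<J$, (5) and (7) give

$$\gamma^h\mathbb EU(s_h)\le\gamma^h\big(\beta_h+K^{h+1}S(\beta_h)\big)\le(1+K)\beta .$$

The terms with $h\ge J$ sum to at most $2R\gamma^J/(1-\gamma)\le C\beta$. The same argument applies to player 2, so $\mathrm{Gap}(\pi_f)\le CJ\beta$.

*Sample size.* Take $\beta=c\sqrt\epsilon/\log(e/\epsilon)$ with $c$ small. Then both goals are met. Choose the constant in $\epsilon'$ so that $\sqrt{\epsilon'}\le\iota\beta/16$. For $j<J$ we then have $\gamma^{-j}\sqrt{\epsilon'}\le R$, and Lemma C.2 permits

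$$E_j=C\big(1+\mathrm{fat}(\gamma^{-j}\sqrt{\epsilon'})\big)\log^2\frac{en}{\epsilon\delta}.$$

Since $J^2/\beta^2\le1/\epsilon'$, some $n=\tilde{\mathcal O}(\mathfrak C(\epsilon'))$ satisfies $n\ge CJ^2\Gamma/\beta^2$. The trajectory has length $n\tau$. ∎

The proof uses only upper bounds on $\mathrm{fat}$. These need hold only on a set of inputs containing $\phi(s,a)$ for all $a$ and $\mu$-almost every $s$. The algorithm need not know that set.

### A.2 Proof of Theorem 3.6

*The instances.* Fix $N\ge1$, $j\ge0$ and $\alpha>0$. The states are $(i,z,h)$ with $i\le N$, $z=\pm1$ and $0\le h\le j$. Let $a^\circ=(1,1)$. At a level $h<j$, action $a^\circ$ leads to $(i,z,h+1)$. Every other transition leads to a uniformly random state of level $0$.

The learning policy gives $a^\circ$ probability $1/K$ and splits the rest equally, so Assumption 3.1 holds. The chain resets with probability at least $1/2$ at each step, so Assumption 3.2 holds. Its invariant law satisfies

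$$\frac{K^{-h}}{4N}\le\mu(i,z,h)\le\frac{K^{-h}}{2N}.$$

For $\sigma\in\{\pm1\}^N$, define

$$Q_\sigma((i,z,h),a)=Q_0((i,z,h),a)+z\sigma_i\,\alpha\gamma^{j-h}\,\mathbf 1\{a=a^\circ\}.$$

Let $B(a)$ equal $0$ at $a^\circ$, $-\alpha$ at the other actions with $a^2=1$, and $+\alpha$ when $a^2\ne1$. We use two baselines.

- **(I)** $Q_0=b+B$, where $b(s,a^1,1)\le b(s,a^\circ)\le b(s,1,a^2)$ for all $s,a^1,a^2$.
- **(II)** $Q_0=B$, except that the entries $-\alpha$ are replaced by $0$ at level $0$.

In both cases $a^\circ$ is a saddle point of $Q_\sigma(s,\cdot)$ at levels $h\ge1$. The average of $V_{Q_\sigma}$ over level $0$ is independent of $\sigma$. In (I), this is because $a^\circ$ is a saddle point there too and the two signs $z$ cancel. In (II), the value is $(z\sigma_i\alpha\gamma^j)_+$, whose average is $\alpha\gamma^j/2$.

Suppose $|Q_\sigma|\le1$ for all $\sigma$. Let the rewards take the values $\pm3$, independently of the next state, with mean

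$$Q_\sigma(s,a)-\gamma\,\mathbb E[V_{Q_\sigma}(s')\mid s,a]\in[-2,2].$$

Then $Q^*=Q_\sigma$. The mean reward depends on $\sigma$ only at the pairs $((i,z,j),a^\circ)$, through the term $z\sigma_i\alpha$.

**Lemma A.1.** *If $T\le NK^j/\alpha^2$, then for every estimator there is a $\sigma$ for which, with probability at least $1/7$, $\|\hat Q-Q^*\|_2^2\ge\alpha^2\gamma^{2j}/(16K)$. Under (II), the same holds for the event $\mathrm{Gap}(\hat\pi)\ge\alpha\gamma^j/32$.*

*Proof.* Flipping $\sigma_i$ changes two Bernoulli parameters in $[1/6,5/6]$ by $\alpha/3$. Each visit to one of the affected pairs contributes at most $\alpha^2$ to the KL divergence. The expected number of visits is at most $TK^{-j}/(2N)$. The divergence between trajectory laws is thus at most $1/2$, and Pinsker's inequality bounds their total variation distance by $1/2$.

Under a uniform prior, any guess of $\sigma_i$ is therefore wrong with probability at least $1/4$. Consequently, at least $N/8$ guesses are wrong with probability at least $1/7$.

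Given $\hat Q$, guess the sign of $\sum_zz\,(\hat Q-Q_0)((i,z,0),a^\circ)$. A wrong guess forces squared errors totaling at least $2\alpha^2\gamma^{2j}$ at these two pairs. Each pair has mass at least $1/(4NK)$, which proves the first claim.

Under (II), always playing $a^2=1$ is optimal for player 2. Hence

$$\mathrm{Gap}(\hat\pi)\ge\mathbb E_{s\sim\mu,\,a^1\sim\hat\pi_1}\big[V^*(s)-Q^*(s,a^1,1)\big],$$

and the integrand is non-negative. Guess the $z$ for which $\hat\pi_1(1\mid i,z,0)$ is larger. A wrong guess costs at least $\alpha\gamma^j$ in total at these two states, each of mass at least $1/(4N)$. This proves the second claim. ∎

*Embedding in $\mathcal F$.* Suppose $M$ points are $\alpha$-shattered with witness $b$. For each $y\in\mathbb R^M$, one of the shattering functions has $\langle y,f-b\rangle\ge\alpha\|y\|_1$. By separation, their convex hull contains the cube $b+[-\alpha,\alpha]^M$. If $\mathcal F$ is also symmetric, averaging this cube with its negative gives $[-\alpha,\alpha]^M$.

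Take $\alpha=c_0\gamma^{-j}\sqrt\epsilon$ and any $N\ge1$ with $2N(j+1)|\mathcal A|\le\mathrm{fat}(\alpha)$. Let $\phi$ assign distinct shattered points to the state-action pairs. Order them within each state so that the witness satisfies (I). Every $Q_\sigma$ then lies in the cube, so it is realizable and bounded by $1$. For symmetric classes, (II) is realizable as well.

Lemma A.1 shows that $NK^j/\alpha^2=N(K\gamma^2)^j/(c_0^2\epsilon)$ transitions are insufficient. ∎

### A.3 Proof of Corollary 3.7

Part 1 follows from Theorem 3.5 and the case $j=0$ of Theorem 3.6.

For part 2, put $\alpha_j=c_0\gamma^{-j}\sqrt\epsilon$. All indices in $\mathfrak C(c_0^2\epsilon)$ are at most some $j_0=\mathcal O(\log(1/\epsilon))$. The growth condition gives an inverse-polylogarithmic $\bar\alpha$ with $\mathrm{fat}(\bar\alpha)\ge2|\mathcal A|(j_0+1)$. Let $j$ attain the maximum in $\mathfrak C(c_0^2\epsilon)$.

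If $\alpha_j\le\bar\alpha$, the floor in Theorem 3.6 is at least $(1+\mathrm{fat}(\alpha_j))/(8|\mathcal A|(j_0+1))$, as required. Otherwise use the largest $j'$ with $\alpha_{j'}\le\bar\alpha$, which exists for small $\epsilon$. This does not decrease $\mathrm{fat}$. Since $j-j'=\mathcal O(\log\log(1/\epsilon))$, it changes $(K\gamma^2)^j$ by only a polylogarithmic factor.

For part 3, the terms of $\mathfrak C(\epsilon)$ are of order $\epsilon^{-1-q/2}(K\gamma^{2+q})^j$. This is largest at an endpoint, where it has order $\epsilon^{-1-q/2}$ or $\epsilon^{-p_*/2}$. ∎

## B. Details of Section 4

### B.1 Proof of Theorem 4.1

Checking the three ranges of $p_*$ shows that

$$\mathfrak M=\max_{1\le y\le\Lambda}y^{p_*/2-1}\min\{d,\Lambda/y\}.\tag{9}$$

Also, $(K\gamma^2)^j=y^{p_*/2-1}$ for $y=\gamma^{-2j}$.

*Upper bound.* We combine restarts with the range-kernel decomposition of Ke et al. Let $\theta^*$ represent $Q^*$, and let $\Pi$ project onto the range of $\Sigma_\pi$. Almost every feature lies in this range.

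Set $\theta_0=0$, $R_l=2^{-l}$ and $\epsilon_l=\max\{\epsilon,\lambda_0R_l^2/4\}$. In stage $l$, apply Theorem 3.5 with fresh samples and accuracy $\epsilon_l$ to

$$\mathcal F_l=\{Q_0+\langle\varphi,\theta\rangle:\|\theta-\theta_l\|\le R_l\}.$$

Call the output $\theta_{l+1}$, and stop after the first stage with $\epsilon_l=\epsilon$. There are $\mathcal O(\log(1/\epsilon))$ stages, among which we split the failure probability. Each has $\epsilon_l\le R_l^2$. All parameters have norm at most $2$, so all functions are bounded by $1$.

Inductively, $\|\Pi(\theta^*-\theta_l)\|\le R_l$. Indeed, this bound makes $Q^*$ realizable in $\mathcal F_l$ by $\theta_l+\Pi(\theta^*-\theta_l)$. If stage $l$ is not the last, its guarantee gives $\|\Pi(\theta^*-\theta_{l+1})\|^2\le\epsilon_l/\lambda_0=R_{l+1}^2$.

Suppose $\mathcal F_l$ $\alpha$-shatters $M$ inputs with features in the range. Its restriction to them contains a cube, so $M\le d$. Averaging over random signs gives $M\alpha\le R_l\,\mathbb E\|\sum_i\sigma_i\varphi(x_i)\|\le R_l\sqrt M$. Hence $\mathrm{fat}(\alpha)\le\min\{d,R_l^2/\alpha^2\}$.

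Finally, $R_l^2/\epsilon_l\le4\Lambda$ and $\epsilon_l\ge\epsilon$. By (9), each stage costs $\tilde{\mathcal O}(\mathfrak M/\epsilon)$.

*Lower bound.* Use baseline (II) with $\alpha=c_0\gamma^{-j}\sqrt\epsilon$ and

$$\varphi((i,z,h),a)=\tfrac14z\gamma^{j-h}\mathbf 1\{a=a^\circ\}\,e_i\in\mathbb R^N,\qquad\theta^*=4\alpha\sigma.$$

Then $\|\theta^*\|^2=16N\alpha^2$ and $\Sigma_\pi\succeq\gamma^{2j}I/(32NK)$. All constraints hold if $N\le d$ and $N\gamma^{-2j}\le\Lambda/(16c_0^2)$. Lemma A.1 gives the lower bound $N(K\gamma^2)^j/(c_0^2\epsilon)$ for both goals.

If $p_*\le2$, take $j=0$ and the largest admissible $N$. If $2\le p_*\le4$, keep that $N$ and take the largest admissible $j$. If $p_*\ge4$, take $N=1$ and the largest admissible $j$. Each choice gives at least $c\,\mathfrak M/\epsilon$. ∎

### B.2 Proof of Theorem 4.2

The algorithm uses defensive forecasting (Vovk et al., 2005) with the second-order potential of Vovk (2001). Polynomial tests alone control integer moments of the error. To reach the non-integer exponent $p_*$, we also forecast an error width.

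Take $n\ge\max\{3,1/\epsilon\}$ and $p=\max\{2,p_*\}+1/\log n$. Let $k$ be the least even integer with $k\ge p$. Put

$$H=\frac1{1-\gamma},\qquad \nu=1-K\gamma^p\ge\frac{1-\gamma}{\log n},\qquad D=(d+1)^k+1,\qquad\ell=\log\frac n\delta .$$

Let $Y=[-3H,3H]\times[0,4\gamma H^2]$ and $b=2^{k/2}+C_1D\ell/\nu^2$, with $C_1$ chosen below. For an input $x$, a candidate value $f$ and a width $W>0$, define

$$z=(f-Q_0(x),\varphi(x)),\qquad\Phi=(W^{p-k}z^{\otimes k},\,W^p)\in\mathbb R^D .$$

**Algorithm 2 (Value-and-width forecasting).** Start with $M_0=0$, $A_0=I$ and $B_0=I$. In round $t=1,\dots,n$:

1. For an input $x$ and $y=(f,w)\in Y$, let $\zeta$ be $\big(b\|z^{\otimes k/2}\|^2_{B_{t-1}^{-1}}\big)^{1/k}$ clipped to $[1/n,4H]$. Let $G\in\mathbb R^{D\times2}$ be the Jacobian of $\Phi$ in $(f,W)$, evaluated at $W=w+\zeta$.
2. Define $(f_t(x),w_t(x))$ as the first point $y$ of a fixed fine grid on $Y$ satisfying
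$$\big\langle G^\top(A_{t-1}+GG^\top)^{-1}M_{t-1},\ y-y'\big\rangle\le1/n\quad\text{for all }y'\in Y.\tag{10}$$
Let $W_t(x)$ be the corresponding width.
3. Observe $Z_t$. Put $w_t^+=\gamma\max_aW_t(s_t',a)$ and $y_t^+=(r_t+\gamma V_{f_t}(s_t'),\,w_t^+)\in Y$. Let $e_t=(f_t(x_t),w_t(x_t))-y_t^+$.
4. With all quantities evaluated at $x_t$, update
$$M_t=M_{t-1}+G_te_t,\quad A_t=A_{t-1}+G_tG_t^\top,\quad B_t=B_{t-1}+W_t^{p-k}z_t^{\otimes k/2}(z_t^{\otimes k/2})^\top .$$

Output $\bar f=\frac1n\sum_tf_t$.

By Brouwer's theorem, (10) has a solution in $Y$ with right side $0$. Since $\zeta\ge1/n$ and $A_t,B_t\succeq I$, its left side has Lipschitz constant at most $(Cnb)^C$ in $y$. A two-dimensional grid of polynomial size therefore suffices, and only the four corners $y'$ need checking. This gives the running time, including evaluation of $\bar f$.

*Step 1: a deterministic bound.* Expanding the square and using (10),

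$$\|M_t\|^2_{A_t^{-1}}\le\|M_{t-1}\|^2_{A_{t-1}^{-1}}+2/n+C\,\mathrm{tr}(G_t^\top A_t^{-1}G_t).$$

The traces sum to at most $\log\det A_n\le CD\ell$. Hence $\|M_t\|^2_{A_t^{-1}}\le CD\ell$.

Let $\vartheta=(1,-\theta^*)$, so that $u=f-Q^*(x)=\langle z,\vartheta\rangle$. Define

$$\Psi(u,W)=u^kW^{p-k}=\big(W|u/W|^{k/p}\big)^p .$$

This function is non-increasing in $W$. It is convex, being the $p$-th power of a non-negative perspective of a convex function.

Both $F=\Psi$ and $F=W^p$ have the form $\langle\Theta,\Phi\rangle$ with $\|\Theta\|^2\le2^k$. Both satisfy $\|\nabla F\|^2\le CF$ when $|u|\le W\le4H^2$. If $|u_i|\le W_i$ for all $i\le t$, Cauchy–Schwarz in the $A_t$ norm gives

$$\sum_{i\le t}\langle\nabla F_i,e_i\rangle=\langle\Theta,M_t\rangle\le\Big(CD\ell\,\big(1+\textstyle\sum_{i\le t}F_i\big)\Big)^{1/2}\le\frac\nu8\sum_{i\le t}F_i+\frac{CD\ell}\nu.\tag{11}$$

*Step 2: the widths bound the errors.* Call round $t$ valid if $2^{k/2}+\sum_{i<t}\Psi_i\le b$. This is determined by the past, and it implies $\|\vartheta^{\otimes k/2}\|^2_{B_{t-1}}\le b$. In a valid round, Cauchy–Schwarz and $|u|\le4H$ give $|u|\le\zeta\le W$ at almost every input.

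In the notation of Proposition 3.4, $e_i=(u_i-v_i-\xi_i,\ w_i-w_i^+)$. Compare $(u_i,W_i)$ with $(v_i,w_i^++\zeta_i)$ by convexity, and then use monotonicity in $W$. This gives

$$\nu\Psi_i\le\langle\nabla\Psi_i,e_i\rangle+X_i,\qquad X_i=\Psi(v_i,w_i^+)-(1-\nu)\Psi_i+\xi_i\,\partial_u\Psi_i .$$

By homogeneity and monotonicity, $\Psi(v_i,w_i^+)$ is at most $\gamma^p$ times the sum of $\Psi$ over the actions at $s_i'$. Write $\mathbb E_i$ for expectation given the earlier rounds. Stationarity gives $\mathbb E_i\Psi(v_i,w_i^+)\le K\gamma^p\,\mathbb E_i\Psi_i$, and so $\mathbb E_iX_i\le0$. In valid rounds, we also have $|X_i|\le C$ and $\mathbb E_iX_i^2\le C\,\mathbb E_i\Psi_i$.

Apply both parts of Lemma C.4, setting increments to zero in invalid rounds. With probability at least $1-2\delta$,

$$\sum_{i\le t}X_i\le\frac\nu8\sum_{i\le t}\Psi_i+\frac{C\ell}\nu$$

whenever rounds $1,\dots,t$ are valid. Together with (11), this yields $\sum_{i\le t}\Psi_i\le C_1D\ell/\nu^2$ for a constant $C_1$ independent of $b$. So round $t+1$ is valid, and by induction all rounds are.

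*Step 3: the widths are small.* Convexity gives

$$W_i^p-\langle\nabla(W^p)_i,e_i\rangle\le(w_i^++\zeta_i)^p\le(1+\nu/2)(w_i^+)^p+C\nu^{1-p}\zeta_i^p .$$

Also $\mathbb E_i(w_i^+)^p\le(1-\nu)\mathbb E_iW_i^p$. Repeat the argument of Step 2 with $X_i=(1+\nu/2)(w_i^+)^p-(1-\nu/2)W_i^p$. Outside a further event of probability $2\delta$,

$$\sum_iW_i^p\le C\nu^{-p}\sum_i\zeta_i^p+CD\ell/\nu^2,\qquad\sum_i\mathbb E_iW_i^p\le2\sum_iW_i^p+C\ell .$$

By the definition of $\zeta_i$,

$$\zeta_i^kW_i^{p-k}\le\frac1n+Cb\min\Big\{1,\ W_i^{p-k}\|z_i^{\otimes k/2}\|^2_{B_{i-1}^{-1}}\Big\}.$$

The minima sum to at most $2\log\det B_n\le C\sqrt D\,\ell$, by the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11). For every $\eta>0$, we have $\zeta^p\le\eta W^p+\eta^{1-k/p}\zeta^kW^{p-k}$. Taking $\eta=c\nu^p$ gives $\sum_iW_i^p=\tilde{\mathcal O}(D^{3/2})$. By Jensen's inequality and Step 2,

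$$\|\bar f-Q^*\|_p^p\le\frac1n\sum_i\mathbb E_iW_i^p=\tilde{\mathcal O}(D^{3/2}/n).$$

In (8), $\mathbb EU(s_h)\le K^{(h+1)/p}\|\bar f-Q^*\|_p$. Hence $\mathrm{Gap}(\pi_{\bar f})\le C\|\bar f-Q^*\|_p/\nu$. Since $p\ge2$ and $\epsilon^{-1/\log n}\le e$, both goals hold with $n=\tilde{\mathcal O}(D^{3/2}\epsilon^{-\max\{1,p_*/2\}})$. ∎

## C. Supporting Lemmas

**Lemma C.1.** *Under Assumption 3.2, the joint law of $n$ transitions spaced $\tau$ apart is within total variation distance $n\kappa\rho^{\tau-1}$ of that of independent stationary transitions.*

*Proof.* Given the past through the end of one retained transition, the next retained state is within $\kappa\rho^{\tau-1}$ of $\mu$. Couple the transitions successively. ∎

**Lemma C.2** (Alon et al., 1997; Anthony & Bartlett, 1999, Theorem 12.8). *For $\mathcal F\subseteq[-1,1]^{\mathcal X}$ and $\alpha\le1$, with a universal constant $C$,*

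$$\log\mathcal N(\alpha,M)\le C\big(1+\mathrm{fat}(\alpha/4)\big)\log^2(4M/\alpha).$$

**Lemma C.3.** *Let $\mathcal G$ be a class of $[0,2]$-valued functions that almost surely has an $\ell_\infty$ cover of radius $w/2$ and size $\mathcal N$ on $2n$ independent samples. Let $y\ge0$, $\iota\in(0,1]$ and $\eta=8\log(4\mathcal N/\delta)/(\iota n)$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$P(g-y-w)_+\le(1+\iota)^2P_n(g-y)_++3\eta,$$

*and the same inequality with $P$ and $P_n$ exchanged.*

*Proof.* This is the standard double-sample argument. Let $P_n'$ be the mean over an independent sample. For a fixed $[0,2]$-valued function with mean $m$, Chebyshev's inequality shows that its $P_n'$-mean is within $2\sqrt{m/n}\le\iota m/2+2/(\iota n)$ of $m$ with probability at least $1/2$. In that case, each of the two means is at most $1+\iota$ times the other, plus $\eta$.

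So if some $g$ violates the first inequality, then with conditional probability at least $1/2$,

$$P_n'(g-y-w)_+>(1+\iota)P_n(g-y)_++\eta .$$

Let $\tilde g$ be its net point on the double sample, and put $\psi=(\tilde g-y-w/2)_+$. Then $(g-y-w)_+\le\psi\le(g-y)_+\le2$ on that sample. Therefore

$$(1+\iota/2)\sum_i(\psi_i'-\psi_i)-\frac\iota2\sum_i(\psi_i'+\psi_i)>n\eta .$$

Swap the two samples independently in each coordinate. Since $(\psi_i'-\psi_i)^2\le2(\psi_i'+\psi_i)$, the exponential moment of the left side at parameter $\iota/8$ is at most $1$. Each net point thus satisfies this event with probability at most $e^{-\iota n\eta/8}=\delta/(4\mathcal N)$. The first inequality fails with probability at most $\delta/2$.

A violation of the second inequality leads to the same event with the two samples exchanged. ∎

**Lemma C.4** (Freedman-type bounds). *Let $X_i$ be adapted, with $|X_i|\le B$ and $\mathbb E_iX_i\le0$, and let $0<\lambda\le1/B$. Let $Y_i\in[0,B]$ be adapted. Each of the following holds for all $t$ simultaneously, with probability at least $1-\delta$:*

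$$\sum_{i\le t}X_i\le\lambda\sum_{i\le t}\mathbb E_iX_i^2+\frac{\log(1/\delta)}\lambda,\qquad\sum_{i\le t}\mathbb E_iY_i\le2\sum_{i\le t}Y_i+4B\log\frac1\delta .$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp\sum_{i\le t}(\lambda X_i-\lambda^2\mathbb E_iX_i^2)$ is a supermartingale. Ville's inequality gives the first bound. For the second, apply the first to $X_i=\mathbb E_iY_i-Y_i$ with $\lambda=1/(2B)$, using $\mathbb E_iX_i^2\le B\,\mathbb E_iY_i$. ∎
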